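# Treatment Effect Bias under Outcome Blinding: A Sharp Finite Sample Comparison with Snooping

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who cannot see outcomes can still bias a treatment effect estimate by choosing which covariates to adjust for. Fisher (2020) argued that this bias is at least $\rho$ times that of an analyst who sees the outcomes, where $\rho^2$ is the share of outcome variance explained by covariates. That theorem assumes a signal-to-noise condition which is equivalent to its conclusion. We give bounds that need no such condition, for least squares adjustment with normal covariates, any covariance matrix and any family of adjustment sets. The correct general constant is a partial correlation, which can be much smaller than $\rho$. For $M$ sets of at most $k$ covariates and $N$ residual degrees of freedom, it bounds the bias ratio up to a relative error of order $\sqrt{(k+\log M)/N}$, and it is attained. We recover the constant $\rho$ for single covariate adjustments whenever $\log M=o(N)$. For families that include the unadjusted estimator, we recover it whenever $(k+\log M)\log M=o(N)$, and we show that this threshold is sharp.

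## 1 Introduction

Outcome blinding allows researchers to examine covariates and exposures while planning an analysis, provided that the plan is fixed before outcomes are released (Rubin, 2001, 2008). It is meant to stop them from steering toward a preferred result. However, choices based on covariate balance can themselves distort conclusions (Mutz et al., 2019), and selecting among unbiased estimators generally produces a biased one (King and Nielsen, 2019).

Fisher (2020) measured the protection offered by blinding by comparing two malicious analysts. One sees the outcomes, and the other knows only their conditional expectation. His Theorem 2 states that the ratio of their expected estimates is at least $\rho$, provided that removing noise from a standardized outcome does not lower the expected maximum estimate. This proviso was supported by heuristics and simulations. As we note in Section 2.1, it is a rearrangement of the conclusion. The question of when the bound holds was therefore left open.

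Later work has clarified other aspects of specification search. Lu and Ding (2025) show that rerandomization limits p-hacking through covariate selection, and Hu and Yang (2026) study sign reversals found by searching a large pool of covariates. Both consider analysts who see outcomes. Closer to our question, Biau (2026) expresses selection bias among jointly normal estimators as a Gaussian width. For independent candidates, he also shows that selecting on a proxy multiplies the bias by the correlation between the proxy and the estimate. Regression-adjusted estimators are neither independent nor jointly normal, and the blinded analyst's proxy is built from the same covariates as the regression weights. To our knowledge, Fisher's theorem remains the strongest available statement about their bias ratio.

Here we bound this ratio without the signal-to-noise condition, for least squares with normal covariates. Our main result covers every family of adjustment sets and replaces $\rho$ with a partial correlation (Section 3.1). We then give two settings in which $\rho$ itself is valid. One of them contains the least squares model of Fisher's simulations (Section 3.2). Next, we show that the constants are sharp and that the signal-to-noise condition can fail (Section 3.3), and we compute the limiting ratio in Fisher's simulation model (Section 3.4). Section 4 discusses limitations. Proofs are in the supplementary materials that follow it.

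## 2 Notation & assumptions

Let $\mathbf A\in\{0,1\}^n$ contain the treatment indicators and $\mathbf Y$ the outcomes. Let $\mathbf W$ contain an intercept and any confounders that every analysis must include. We condition on $(\mathbf W,\mathbf A)$ throughout, so their joint distribution is unrestricted. We assume that $\mathbf A$ is not in the column span of $\mathbf W$, and we set $N=n-\operatorname{rank}(\mathbf W,\mathbf A)$.

Let $\mathbf X$ be an $n\times p$ matrix of optional covariates. We use the model
$$\mathbf X=\mathbf W\Gamma+\tilde{\mathbf X},\qquad \mathbf Y=\mathbf W\alpha+\Delta\mathbf A+\tilde{\mathbf X}\beta+\epsilon,$$
where $\Delta$ is the treatment effect. The rows of $\tilde{\mathbf X}$ are i.i.d. with mean zero and covariance $\Sigma$. The errors $\epsilon_i$ are i.i.d., independent of $\mathbf X$, with mean zero and variance $\sigma^2>0$. We choose units so that $\beta^\top\Sigma\beta+\sigma^2=1$, and we put $\rho^2=\beta^\top\Sigma\beta$. This agrees with Fisher's $\rho$ when $\Delta=0$ and $\mathbf W$ is only an intercept.

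For $S\subseteq\{1,\dots,p\}$, let $d_S(\mathbf y)$ be the coefficient of $\mathbf A$ in the least squares regression of $\mathbf y$ on $\mathbf W$, $\mathbf A$ and the columns of $\mathbf X$ in $S$. We call $d_\emptyset$ the unadjusted estimator. Analysts choose from a fixed family $\mathcal S$ of $M\ge2$ sets, each of size at most $k$, where $1\le k<N$. We assume that the resulting estimators are not all identical. The size of the search is summarized by
$$\delta=\sqrt{\frac{k+\log M}{N}}.$$

### 2.1 Problem statement: bounding the ratio of two biases

Let $\mu=E(\mathbf Y\mid\mathbf X)$. Following Fisher, the snooping analyst reports $\max_S d_S(\mathbf Y)$. The blinded analyst commits to a set that maximizes $d_S(\mu)$ and then reports $d_S(\mathbf Y)$. Since $d_S$ is linear, their biases are
$$B_{\rm snoop}=E\max_{S\in\mathcal S}d_S(\mathbf Y)-\Delta,\qquad B_{\rm blind}=E\max_{S\in\mathcal S}d_S(\mu)-\Delta .$$
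We also write $B_{\rm null}$ for the snooping bias when the outcomes are replaced by independent standard normal noise.

When $\Delta=0$ and $\mathbf W$ is an intercept, Fisher's signal-to-noise condition reads
$$E\max_S d_S(\mathbf Y)\le E\max_S d_S(\mu/\rho).$$
The right side equals $B_{\rm blind}/\rho$. The condition therefore holds if and only if $B_{\rm blind}\ge\rho B_{\rm snoop}$. Our goal is to derive such a comparison from the data generating model.

## 3 Analytical bounds on the bias ratio

### 3.1 Arbitrary families of adjustment sets

Let $R_S^2$ be the variance of $E(\tilde{\mathbf X}_{i\cdot}\beta\mid\tilde{\mathbf X}_{iS})$, which is the share of outcome variance explained by the covariates in $S$. Define
$$\rho_{\mathcal S}=\min_{S\in\mathcal S}\sqrt{\frac{\rho^2-R_S^2}{1-R_S^2}}.$$
For normal covariates, this is the smallest partial correlation between the outcome and its conditional expectation, given a candidate set.

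**Theorem 1.** (Finite sample bias ratio) *Assume the following.*

1. *(Normal covariates) The rows of $\tilde{\mathbf X}$ are normally distributed.*
2. *(Fourth moments) $E\epsilon_i^4\le\kappa\sigma^4$.*

*Then there is a constant $C$, depending only on $\kappa$, such that*
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\ge(1-C\delta)\,\rho_{\mathcal S}\tag{1}$$
*and*
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\ge\rho_{\mathcal S}+(1-\rho_{\mathcal S})\Big(1-\frac{B_{\rm null}}{B_{\rm snoop}}\Big)_+-C\delta.\tag{2}$$

The theorem places no restriction on $\Sigma$, on $\beta$, or on how the candidate sets overlap. If $\mathcal S$ contains every set of at most $k$ covariates, the error terms vanish whenever $k\log(\mathrm ep/k)=o(N)$. The errors are relative to the biases, so the bounds remain informative when near collinearity makes both biases small.

Eq (2) says that blinding removes at most $(1-\rho_{\mathcal S})B_{\rm null}$ of the bias, up to an error of $C\delta B_{\rm snoop}$. Any bias beyond what pure noise would allow is essentially retained.

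The intuition is that each adjustment has two parts. The first applies population regression coefficients to the chance imbalance, and both analysts know it. The second comes from sampling error in the coefficients, so it scales with the residual left by $S$. That residual has standard deviation $\sqrt{1-R_S^2}$ for $\mathbf Y$ and $\sqrt{\rho^2-R_S^2}$ for $\mu$. The difficulty is that the residual for one set is dependent on the regression weights for other sets. The main step of the proof shows that removing this dependence changes the expected maximum by a factor of only $1+O(\delta)$.

### 3.2 Settings where the constant $\rho$ is valid

We always have $\rho_{\mathcal S}\le\rho$, and the two are close when no candidate set explains much of the signal. The next result recovers $\rho$ even if some candidate explains all of it.

**Theorem 2.** (Recovering the multiple correlation) *Under the conditions of Theorem 1, the following hold with $C$ depending only on $\kappa$.*

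1. *(Single covariates) If $k=1$, then*
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\ge(1-C\delta)\,\rho .$$
2. *(Unadjusted estimator available) If $\emptyset\in\mathcal S$, then*
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\ge\big(1-C\delta\sqrt{\log M}\big)\,\rho .$$

Part 1 covers Fisher's leading example, in which the analyst picks one of $p$ covariates. It gives his bound, up to a factor tending to one, uniformly over $\Sigma$ and $\beta$ when $\log p=o(N)$. Part 2 does the same for a search over all $2^p$ subsets when $p=o(\sqrt N)$.

### 3.3 Sharpness

**Theorem 3.** (Limits to improvement)

1. *(Equality) Suppose that covariates and errors are normal, and that $E(\tilde{\mathbf X}_{i\cdot}\beta\mid\tilde{\mathbf X}_{iS})$ is the same for all $S\in\mathcal S$. Then $B_{\rm blind}/B_{\rm snoop}=\rho_{\mathcal S}$ for every $N>k$.*
2. *(Threshold) Fix $\rho\in(0,1)$. Take any sequence of $(N,k,M)$ with $k\ge2$, $M\to\infty$, $\delta\to0$ and $\liminf\delta\sqrt{\log M}>0$. There are models with normal covariates and errors, $\Sigma=I$ and $\emptyset\in\mathcal S$, for which $\limsup B_{\rm blind}/B_{\rm snoop}<\rho$. If $\delta\sqrt{\log M}\to\infty$, the ratio can be made to tend to zero.*
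3. *(Non-normal covariates) There is a model with two bounded covariates, normal errors, $\mathcal S=\{\emptyset,\{1\}\}$ and $\rho_{\mathcal S}=\rho=1/\sqrt2$, in which $B_{\rm blind}/B_{\rm snoop}=O(n^{-1/2})$.*

To illustrate Part 1, take $\Sigma=I$, $\beta=(\eta,\sqrt{\rho^2-\eta^2},0,\dots,0)$ and $\mathcal S=\{\{1,j\}:3\le j\le p\}$. The ratio is exactly $\sqrt{(\rho^2-\eta^2)/(1-\eta^2)}$, which takes every value in $[0,\rho]$. So no larger function of $\rho$ and $\rho_{\mathcal S}$ can replace $\rho_{\mathcal S}$ in Eq (1). The signal-to-noise condition fails in this example for every $\eta>0$.

Part 2 shows that the rate requirement in Part 2 of Theorem 2 cannot be relaxed. Part 3 shows that the normality assumption cannot simply be dropped.

### 3.4 The limiting ratio in a sparse model

Fisher's simulations use independent covariates, of which a fixed number are prognostic. He showed that the two analysts' preferences among prognostic covariates agree in large samples. He also argued informally that the ratio is near $\rho$ when irrelevant covariates are abundant. The next result locates the transition between these two behaviors.

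**Theorem 4.** (Limiting bias ratio) *Assume the conditions of Theorem 1 with $\kappa$ fixed, $\Sigma=I$ and $\mathcal S=\{\{1\},\dots,\{p\}\}$. Let $\beta_1,\dots,\beta_{p_0}$ be fixed and nonzero, with $p_0\ge1$, and let the other coefficients be zero. Suppose that $N,p\to\infty$, $\log p=o(N)$ and $(\log p)/\sqrt N\to\tau\in[0,\infty]$. Then*
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\to\frac{E\max(Z,\rho\tau)}{E\max(Z,\tau)},\qquad Z=\max_{j\le p_0}\beta_jZ_j,$$
*where the $Z_j$ are independent standard normals. For $\tau=\infty$ the limit is $\rho$.*

The limit is $1$ at $\tau=0$. In this model, blinding removes a non-negligible share of the bias only once $\log p$ is at least of order $\sqrt N$.

## 4 Discussion

Our results support Fisher's warning while changing its general form. The share of bias guaranteed to survive blinding depends on how predictable the outcome remains after adjustment. Requiring every analysis to include the known prognostic variables can remove blinded bias entirely, as in the example above with $\eta=\rho$. If these variables are optional and the search is moderate, Theorem 2 shows that a fraction of about $\rho$ or more remains.

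Several limitations should be noted. Fisher's conditional statement allows arbitrary distributions and linear estimators. Our bounds require least squares and normal optional covariates, and they assume that the blinded analyst knows $\mu$. We have not computed $C$, so we give no numerical guarantee at small sample sizes. We also do not know whether the factor $1-C\delta$ in Eq (1) can be removed.

# Supplementary materials

Below, $C$ and $c$ are positive constants that depend at most on $\kappa$ and may change between lines. We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018). In the first three, $(U_j)_{j\le m}$ is a centered normal vector.

- *Maximal inequality.* $E\max_jU_j\le\sqrt{2\log m}\,\max_j\operatorname{sd}(U_j)$.
- *Sudakov–Fernique inequality.* $E\max_jU_j$ does not decrease if every $\operatorname{sd}(U_i-U_j)$ is weakly increased.
- *Sudakov minoration.* $E\max_jU_j\ge c\sqrt{\log m}\,\min_{i\ne j}\operatorname{sd}(U_i-U_j)$.
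- *Poincaré inequality.* $\operatorname{Var}f(g)\le E|\nabla f(g)|^2$ for a standard normal vector $g$.

## A Reduction to a maximum of fitted values

Let $\ell q$ be the residual of $\mathbf A$ on $\mathbf W$, where $|q|=1$ and $\ell>0$. Let $Q$ be an $n\times N$ matrix with orthonormal columns that are orthogonal to $(\mathbf W,\mathbf A)$. Write $\tilde{\mathbf X}=\tilde G\Sigma^{1/2}$ with $\tilde G$ standard normal. Then $x=-\tilde G^\top q$ and $G=Q^\top\tilde G$ are independent and standard normal.

We enlarge $\mathbb R^p$ by two further orthonormal directions $z_1,z_2$, and extend $x$ and $G$ with independent standard normal entries. Let $V_S$ be the span of the columns of $\Sigma^{1/2}$ indexed by $S$, and let $P_S$ be the orthogonal projection onto $V_S$. Put
$$u=\Sigma^{1/2}\beta,\qquad\theta_S=P_Su,\qquad a_S=\langle x,\theta_S\rangle .$$
Then $|u|=\rho$ and $|\theta_S|=R_S$.

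Let $\gamma_S\in V_S$ solve $P_SG^\top G\gamma_S=P_Sx$, and put $v_S=G\gamma_S$. The vector $v_S$ is linear in $x$, depends on $G$ only through $GP_S$, and satisfies
$$\langle v_S,Gh\rangle=\langle x,h\rangle\quad\text{for all }h\in V_S.\tag{3}$$
In particular, if $h$ minimizes $|g-Gh|$ over $V_S$, then $\langle x,h\rangle=\langle v_S,g\rangle$. The Frisch–Waugh–Lovell theorem now gives
$$\ell\,d_S(\mathbf y)=q^\top\mathbf y+\langle v_S,Q^\top\mathbf y\rangle .$$
Here $Eq^\top\mathbf Y=\ell\Delta$ and $Q^\top\mathbf Y=Gu+Q^\top\epsilon$. From now on we measure all biases in units of $1/\ell$. Writing $\Phi(y)=E\max_S\langle v_S,Gy\rangle$, we obtain
$$B_{\rm blind}=\Phi(u),\qquad B_{\rm null}=\Phi(z_1),\qquad B_{\rm snoop}=E\max_S\langle v_S,Gu+Q^\top\epsilon\rangle .$$
For normal errors, $B_{\rm snoop}=\Phi(u+\sigma z_1)$.

These expectations are finite. Indeed, $\langle v_S,Gu\rangle=a_S+\langle v_S,G(u-\theta_S)\rangle$ with $G(u-\theta_S)$ independent of $v_S$. Also, $|v_S|^2$ is distributed as $|P_Sx|^2$ divided by an independent chi-square variable with $N-\dim V_S+1\ge2$ degrees of freedom. Each $d_S$ is unbiased because $v_S$ is odd in $x$. Hence $0\le B_{\rm blind}\le B_{\rm snoop}$, and $B_{\rm snoop}>0$ because the estimators are not all identical.

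It follows that Theorems 1 and 2 are trivial, with a large enough $C$, when $\delta$ exceeds a fixed constant. In all lemmas we therefore assume that $\delta$ is sufficiently small.

Define
$$\xi_S=\langle v_S,Gz_2\rangle,\quad\omega=E\max_Sa_S,\quad D=\max_{S,T}|\theta_S-\theta_T|,\quad\eta=\max_SR_S .$$
Then $B_{\rm null}=E\max_S\xi_S$. Since $E\max(a_S,a_T)=|\theta_S-\theta_T|/\sqrt{2\pi}$, we have
$$D\le\sqrt{2\pi}\,\omega.\tag{4}$$

Let $\chi=\max_S|P_Sx|$. Let $s_-$ and $s_+$ be the minimum and maximum of $|Gh|$ over unit vectors $h$ that lie in one of the spaces
$$L_{ST}=V_S+V_T+\operatorname{span}(u,z_1,z_2),\qquad S,T\in\mathcal S.$$
By Eq (3), $|v_S|^2=\langle x,\gamma_S\rangle\le\chi|\gamma_S|\le\chi|v_S|/s_-$. Thus
$$|v_S|\le\chi/s_-,\qquad|\gamma_S|\le\chi/s_-^2.\tag{5}$$

**Lemma 1.** (Moments) *The variables $\chi/(\delta\sqrt N)$, $s_+/\sqrt N$ and $\sqrt N/s_-$ have $L^{12}$ norms at most $C$.*

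*Proof.* Each $L_{ST}$ has dimension $m$ with $2\le m\le2k+3\le N/2$. Gaussian concentration gives $P(|P_Sx|\ge\sqrt k+t)\le \mathrm e^{-t^2/2}$. The same bound holds for the probability that the norm of $G$ on $L_{ST}$ exceeds $\sqrt N+\sqrt m+t$. Union bounds prove the first two claims.

For $N\ge m\ge2$, the least singular value of an $N\times m$ standard normal matrix satisfies
$$P(1/s_{\min}\ge t)\le\Big(\frac{\mathrm e\sqrt N}{(N-m+1)t}\Big)^{N-m+1}$$
(Halko et al., 2011, Proposition A.3, based on Chen and Dongarra, 2005). Since $M^2\le\mathrm e^{N/2}$, a union bound gives $P(\sqrt N/s_-\ge2\mathrm e^2t)\le t^{-N/2}$ for $t\ge1$. This suffices because $N\ge\delta^{-2}$ is large. ∎

Given $x$ and the first $p$ columns of $G$, the $\xi_S$ are centered and jointly normal, with standard deviations $|v_S|$. Eq (5) and Lemma 1 therefore give, for any index $I$ that depends only on $x$,
$$E|\xi_I|\le C\delta,\qquad B_{\rm null}\le C\delta\sqrt{\log M}.\tag{6}$$

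**Lemma 2.** (Non-normal errors) *$|B_{\rm snoop}-\Phi(u+\sigma z_1)|\le C\delta\,\Phi(u+\sigma z_1)$.*

*Proof.* For fixed $g\in\mathbb R^N$, let $\psi(g)=E\max_S\langle v_S,Gu+g\rangle$. Replacing $G$ by $OG$, with $O$ orthogonal, replaces $v_S$ by $Ov_S$. So $\psi(g)$ depends only on $|g|$. It is $L$-Lipschitz in $|g|$, where $L=E\max_S\langle v_S,g_0\rangle$ for any unit vector $g_0$. Moreover, $B_{\rm null}=L\,E|Gz_1|\ge cL\sqrt N$.

The variable $|Q^\top\epsilon|^2$ has mean $\sigma^2N$ and variance at most $(2+\kappa)\sigma^4N$. Hence $E\big||Q^\top\epsilon|-\sigma\sqrt N\big|\le C\sigma$, and the same holds with $\sigma Gz_1$ in place of $Q^\top\epsilon$. The difference in the lemma is thus at most $C\sigma L\le C\delta\,\Phi(\sigma z_1)$.

Finally, changing the signs of $x$ and $Gz_1$ shows that $\Phi(u+\sigma z_1)=\Phi(-u+\sigma z_1)$. Convexity of $\Phi$ gives $\Phi(\sigma z_1)\le\Phi(u+\sigma z_1)$. ∎

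## B Decoupling residuals from weights

Let $y$ be either $u$ or $u+\sigma z_1$. In both cases $P_Sy=\theta_S$, so Eq (3) gives
$$\Phi(y)=E\max_S\{a_S+\langle v_S,G(y-\theta_S)\rangle\}.$$
We will replace each residual $G(y-\theta_S)$ by a multiple of one independent noise vector. Define
$$\Psi(y)=E\max_S\{a_S+|y-\theta_S|\,\xi_S\}.$$

**Lemma 3.** (Decoupling) *For both choices of $y$, $|\Psi(y)-\Phi(y)|\le C\delta\,\Phi(y)$.*

Classical decoupling inequalities lose a constant factor (de la Peña and Giné, 1999), which would not identify the constant in Theorem 1. We instead use a smoothed maximum and Gaussian integration by parts, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality.

*Proof.* **Step 1: the interpolation.** For $t\in[0,\pi/2]$, put
$$b_S(t)=(y-\theta_S)\cos t+|y-\theta_S|\,z_2\sin t .$$
We suppress $t$ and write $\dot b_S$ for the derivative. Since $z_2$ is orthogonal to $y$ and to every $V_S$,
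$$b_S,\dot b_S\perp V_S,\qquad\langle b_S,\dot b_S\rangle=0,\qquad|b_S-b_T|,\ |\dot b_S-\dot b_T|\le|\theta_S-\theta_T|.\tag{7}$$
Let $h_S$ minimize $|G(\theta_S+b_S-h)|$ over $h\in V_S$, and let $r_S=\theta_S+b_S-h_S$. Define
$$F_S=\langle x,h_S\rangle=a_S+\langle v_S,Gb_S\rangle,\qquad m(t)=E\max_SF_S .$$
Then $m(0)=\Phi(y)$ and $m(\pi/2)=\Psi(y)$. Because $Gb_S$ is independent of $(x,v_S)$, we have $E(F_S\mid x)=a_S$. Jensen's inequality gives
$$\omega\le m(t).\tag{8}$$

Let $x'$ be an independent copy of $x$. For $\nu>0$, put
$$f(t)=\frac1\nu E\log\sum_S\exp\{\nu(F_S+\delta\langle x',\theta_S\rangle)\}.$$
Let $\pi_S$ be the probability weights proportional to the terms of this sum. Then
$$m(t)\le f(t)\le m(t)+\delta\omega+\nu^{-1}\log M.\tag{9}$$
For a family of vectors $w=(w_S)$, write $\operatorname{Var}_\pi(w)=\frac12\sum_{S,T}\pi_S\pi_T|w_S-w_T|^2$.

**Step 2: two variance bounds.** Integration by parts in $x'$, with $(x,G)$ fixed, gives
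$$\nu\delta\,E\{\operatorname{Var}_\pi(\theta)\mid x,G\}=E\Big\{\sum_S\pi_S\langle x',\theta_S\rangle\,\Big|\,x,G\Big\}\le\omega.\tag{10}$$
The vectors $h_S$ do not depend on $x$. Integration by parts in $x$ therefore gives
$$\nu\,E\operatorname{Var}_\pi(h)=E\sum_S\pi_S\langle x,h_S\rangle\le m(t).\tag{11}$$

**Step 3: the derivative of $f$.** The normal equations are $P_SG^\top Gr_S=0$. Differentiate them with respect to $G$ in a direction $H$, and let $h_S'\in V_S$ be the corresponding derivative of $h_S$. Taking the inner product with $\gamma_S$ yields
$$\langle H\gamma_S,Gr_S\rangle+\langle v_S,Hr_S\rangle=\langle v_S,Gh_S'\rangle=\langle x,h_S'\rangle .$$
The gradient of $F_S$ with respect to $G$ is thus
$$\nabla F_S=v_Sr_S^\top+(Gr_S)\gamma_S^\top.\tag{12}$$

Put $U_S=v_S\dot b_S^\top$. With the trace inner product, $f'(t)=E\sum_S\pi_S\langle U_S,G\rangle$. In the term indexed by $S$, we integrate by parts in the entries of $G\dot b_S$. By Eq (7), $v_S$ does not depend on these entries, so only $\pi_S$ is differentiated. Since $\nabla\pi_S=\nu\pi_S(\nabla F_S-\sum_T\pi_T\nabla F_T)$, symmetrizing in $S$ and $T$ gives
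$$f'(t)=\frac\nu2E\sum_{S,T}\pi_S\pi_T\langle U_S-U_T,\nabla F_S-\nabla F_T\rangle.\tag{13}$$

This integration by parts is valid for two reasons. First, the weights are bounded, and they are smooth except where $G$ is singular on some $V_T$. That set has codimension at least $N-k+1\ge2$, so almost every line in a given direction avoids it. Second, $|Gr_T|\le s_+$ and $|r_T|\le s_+/s_-$. Hence $|U_S||\nabla F_T|\le2\chi^2s_+/s_-^3$, which is integrable by Lemma 1.

**Step 4: cancellation.** The normal equations and Eq (7) imply
$$\langle v_S,Gr_S\rangle=\langle\dot b_S,r_S\rangle=\langle\dot b_S,\gamma_S\rangle=0 .$$
By Eq (12), $\langle U_S,\nabla F_T\rangle=\langle v_S,v_T\rangle\langle\dot b_S,r_T\rangle+\langle v_S,Gr_T\rangle\langle\dot b_S,\gamma_T\rangle$, which vanishes when $S=T$. Using the three orthogonality relations again,
$$\begin{aligned}\langle U_S-U_T,\nabla F_S-\nabla F_T\rangle={}&\langle v_S,v_T\rangle\langle\dot b_S-\dot b_T,r_S-r_T\rangle\\&+\langle v_S,G(r_S-r_T)\rangle\langle\dot b_S-\dot b_T,\gamma_T\rangle\\&+\langle v_T,G(r_S-r_T)\rangle\langle\dot b_S-\dot b_T,\gamma_S\rangle .\end{aligned}$$
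We have $r_S-r_T\in L_{ST}$ and $|r_S-r_T|\le2|\theta_S-\theta_T|+|h_S-h_T|$. By Eqs (5) and (7), the last display is at most
$$K\,|\theta_S-\theta_T|\,\big(2|\theta_S-\theta_T|+|h_S-h_T|\big)$$
in absolute value, where $K=3\chi^2s_+/s_-^3$. The variable $K$ depends only on $(x,G)$. Lemma 1 and Hölder's inequality give $EK^2\le C\delta^4$.

**Step 5: conclusion.** Insert this bound in Eq (13). The Cauchy–Schwarz inequality and Eqs (10), (11) and (8) give
$$\begin{aligned}|f'(t)|&\le2\nu E\{K\operatorname{Var}_\pi(\theta)\}+\big[\nu E\{K^2\operatorname{Var}_\pi(\theta)\}\big]^{1/2}\big[\nu E\operatorname{Var}_\pi(h)\big]^{1/2}\\&\le C\delta\omega+C\{\delta^3\omega\,m(t)\}^{1/2}\ \le\ C\delta\,m(t).\end{aligned}$$
Let $m^*=\sup_tm(t)$, which is finite. Integrating, using Eq (9) and letting $\nu\to\infty$, we get $|m(t)-m(0)|\le C\delta m^*$ for all $t$. For small $\delta$ this implies $m^*\le2m(0)$. Taking $t=\pi/2$ completes the proof. ∎

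## C Proof of Theorem 1

Write $\lambda=\rho_{\mathcal S}$, $\Psi_0=\Psi(u)$ and $\Psi_1=\Psi(u+\sigma z_1)$. Put
$$c_S=|u+\sigma z_1-\theta_S|=\sqrt{1-R_S^2},\qquad c'_S=|u-\theta_S|=\sqrt{\rho^2-R_S^2}.$$
Both $|c_S-c_T|$ and $|c'_S-c'_T|$ are at most $D$. Lemmas 2 and 3 and Eq (8) give
$$\Psi_0=\{1+O(\delta)\}B_{\rm blind},\qquad\Psi_1=\{1+O(\delta)\}B_{\rm snoop},\qquad\omega\le\Psi_0.\tag{14}$$
Let $J$ maximize $a_S+c_S\xi_S$. Evaluating the maximand of $\Psi_0$ at $J$ gives, for any $w\in[0,1]$,
$$\Psi_0\ge w\Psi_1+(1-w)Ea_J+E\{(c'_J-wc_J)\xi_J\}.\tag{15}$$
We bound the last two terms in turn.

**The second term.** Clearly $Ea_J\ge\Psi_1-E\max_Sc_S\xi_S$. Changing the signs of $x$ and $Gz_2$ shows that $(a,\xi)$ and $(-a,\xi)$ have the same law. By convexity of the maximum, $E\max_Sc_S\xi_S\le\Psi_1$.

Also, since $0\le c_S\le1$, any fixed $T$ satisfies
$$\max_Sc_S\xi_S\le\max_S(\xi_S-\xi_T)+c_T\xi_T+D|\xi_T| .$$
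Eqs (4) and (6) then give $E\max_Sc_S\xi_S\le B_{\rm null}+C\delta\omega$. We conclude that
$$Ea_J\ge0\qquad\text{and}\qquad Ea_J\ge(\Psi_1-B_{\rm null})_+-C\delta\omega.\tag{16}$$

**The third term, with $w=\lambda$.** Put $\varphi=c'_J-\lambda c_J$, so that $0\le\varphi\le c_J$. Let $S_0$ maximize $R_S$. Then $c'_{S_0}=\lambda c_{S_0}\le\lambda c_J$, and hence $\varphi\le c'_J-c'_{S_0}\le D$.

Let $I$ maximize $a_S$, with ties broken by a fixed rule. The definitions of $I$ and $J$ imply $c_J\xi_J\ge c_I\xi_I$. Therefore
$$\varphi\,\xi_J\ge-\frac{\varphi}{c_J}(c_J+D)|\xi_I|\ge-2D|\xi_I| .$$
By Eqs (4) and (6), $E(\varphi\xi_J)\ge-C\delta\omega$.

Combining these bounds with $\omega\le\Psi_0$ gives
$$(1+C\delta)\Psi_0\ge\lambda\Psi_1+(1-\lambda)(\Psi_1-B_{\rm null})_+.\tag{17}$$
Dropping the last term and using Eq (14) proves Eq (1). The right side of Eq (17) is a 1-Lipschitz function of $\Psi_1$. So Eq (14) and $B_{\rm blind}\le B_{\rm snoop}$ also give Eq (2). ∎

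## D Proof of Theorem 2

The right side of Eq (17) equals $\Psi_1-(1-\lambda)\min(\Psi_1,B_{\rm null})$. Since $\lambda\ge\sqrt{\rho^2-\eta^2}\ge\rho-\eta$, we have $1-\lambda\le(1-\rho)+\eta$. Hence
$$(1+C\delta)\Psi_0\ge\rho\Psi_1-\eta B_{\rm null}.\tag{18}$$

**Part 2.** Since $\theta_\emptyset=0$, we have $\eta\le D\le C\Psi_0$. By Eq (6), $\eta B_{\rm null}\le C\delta\sqrt{\log M}\,\Psi_0$. The claim follows from Eqs (18) and (14).

**Part 1.** By Eq (14), it suffices to prove $(1+C\delta)\Psi_0\ge\rho\Psi_1$. Number the sets $1,\dots,M$. Let $t_j$ be a unit vector spanning $V_j$, with its sign chosen so that $\theta_j=R_jt_j$. Then
$$\xi_j=\langle x,t_j\rangle\zeta_j,\qquad\zeta_j=\langle Gt_j,Gz_2\rangle/|Gt_j|^2 .$$
If $V_j=\{0\}$, we set $t_j=0$ and $\zeta_j=0$. The vector $\zeta$ is independent of $x$. Given the first $p$ columns of $G$, it is centered normal with standard deviations at most $1/s_-$. Therefore $E\max_j|\zeta_j|\le C\delta$.

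*Case 1: $\min_jR_j\le\eta/2$.* Here $\eta\le2D\le C\omega$, so
$$E\max_j|a_j|\le E|a_1|+E(\max_ja_j-\min_ja_j)\le\eta+2\omega\le C\omega .$$
Since $\rho-R_j\le c'_j\le\rho c_j\le\rho$, we have $|(c'_j-\rho c_j)\xi_j|\le R_j|\xi_j|=|a_j||\zeta_j|$. Eq (15) with $w=\rho$, together with $Ea_J\ge0$, gives $\Psi_0\ge\rho\Psi_1-C\delta\omega$. This suffices because $\omega\le\Psi_0$.

*Case 2: $\min_jR_j>\eta/2$.* By Eq (18), it suffices to show $\eta B_{\rm null}\le C\delta\omega$. We have
$$|\theta_i-\theta_j|^2=(R_i-R_j)^2+R_iR_j|t_i-t_j|^2\ge\eta^2|t_i-t_j|^2/4 .$$
By the Sudakov–Fernique inequality, $\omega'=E\max_j\langle x,t_j\rangle$ is at most $2\omega/\eta$.

The conditional standard deviation of $\zeta_i-\zeta_j$ is
$$\left|\frac{Gt_i}{|Gt_i|^2}-\frac{Gt_j}{|Gt_j|^2}\right|=\frac{|G(t_i-t_j)|}{|Gt_i||Gt_j|}\le\frac{s_+}{s_-^2}|t_i-t_j| .$$
The same inequality and Lemma 1 give $E\max_j\zeta_j\le C\omega'/\sqrt N$. Now write $\xi_j=\langle x,t_j-t_1\rangle\zeta_j+\langle x,t_1\rangle\zeta_j$. As $\zeta$ is symmetric and independent of $x$,
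$$B_{\rm null}\le2\omega'E\max_j|\zeta_j|+E|\langle x,t_1\rangle|\,E\max_j\zeta_j\le C\delta\omega'\le C\delta\omega/\eta .\qquad∎$$

## E Proof of Theorem 3

**Part 1.** The hypothesis says that all $\theta_S$ equal a single vector $\theta$. For $y=u$ or $y=u+\sigma z_1$, the vector $y-\theta$ is then orthogonal to every $V_S$. So $G(y-\theta)$ is independent of the family $(v_S)$, and $\Phi(y)=|y-\theta|B_{\rm null}$. The ratio of the two values is $\rho_{\mathcal S}$.

**Part 2.** Take $\Sigma=I$ and $\beta=(\eta,\sqrt{\rho^2-\eta^2},0,\dots,0)$, with $\eta\in(0,\rho]$ to be chosen. Let the remaining covariates form $M-1$ disjoint blocks of size $k-1$. Let $\mathcal S$ consist of $\emptyset$ and the sets formed by joining covariate 1 to one block. Index the latter sets by $j$, and put $\Xi=\max_j\xi_j$. As in Part 1,
$$\Phi(y)=E\big(\eta x_1+\sqrt{|y|^2-\eta^2}\;\Xi\big)_+.\tag{19}$$

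*The variance of $\Xi$ is at most $C\delta^2$.* Write $\xi_j=\langle x,h_j\rangle$, where $h_j$ minimizes $|G(z_2-h)|$ over $V_j$. As in Eq (12), the gradient of $\xi_j$ in $G$ has norm at most $2\chi s_+/s_-^2$. Its gradient in $x$ is $h_j$, and $|h_j|\le|Gh_j|/s_-$. The vector $Gh_j$ is the projection of $Gz_2$ onto an independent subspace of dimension $k$, so $\max_j|Gh_j|$ obeys the same moment bound as $\chi$. The claim follows from Lemma 1 and the Poincaré inequality.

*The mean of $\Xi$ is at least $c\delta\sqrt{\log M}$ for large $M$.* Since $\Xi$ is convex in $x_1$, we may set $x_1=0$ when proving this. Let $x^{(j)}$ be the projection of $x$ onto block $j$. Eq (3) with $h=x^{(j)}$ gives $|v_j|\ge|x^{(j)}|/s_+$. For $i\ne j$,
$$\langle\gamma_j-\gamma_i,x^{(j)}\rangle=\langle\gamma_j,x\rangle=|v_j|^2 .$$
Therefore $|v_j-v_i|\ge s_-|\gamma_j-\gamma_i|\ge s_-|x^{(j)}|/s_+^2$.

The variables $|x^{(j)}|^2$ are independent chi-squares with $k-1$ degrees of freedom. For small $c$ and large $M$, each exceeds $c(k+\log M)$ with probability at least $M^{-1/3}$. To see this, use the median if $k\ge\log M$, and the tail of a single coordinate otherwise. So with probability at least $1/2$, at least $\sqrt M$ blocks exceed this level. Apply Sudakov minoration to these blocks, conditionally on $x$ and the first $p$ columns of $G$. This gives
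$$E\Xi\ge c\sqrt{(k+\log M)\log M}\;E(s_-/s_+^2)\ge c\delta\sqrt{\log M},$$
where we used $E(s_-/s_+^2)\ge1/E(s_+^2/s_-)\ge c/\sqrt N$.

*The ratio.* Put $m=E\Xi$. Eventually $m\ge m_0$, for a constant $m_0>0$ that does not depend on $\eta$. Replacing $\Xi$ by $m$ changes Eq (19) by $O(\delta)$. For $b\ge0$, we have
$$b\le E(\eta x_1+b)_+\le b+\eta\exp\{-b^2/(2\eta^2)\}.$$
Hence
$$\frac{B_{\rm blind}}{B_{\rm snoop}}\le\sqrt{\frac{\rho^2-\eta^2}{1-\eta^2}}+\frac{\eta}{m\sqrt{1-\eta^2}}\exp\Big\{-\frac{(\rho^2-\eta^2)m^2}{2\eta^2}\Big\}+o(1).$$
As $\eta\to0$, the first term is $\rho-\eta^2(1-\rho^2)/(2\rho)+O(\eta^4)$. The second is $o(\eta^2)$, uniformly in $m\ge m_0$. A small fixed $\eta$ therefore makes the limit superior less than $\rho$. If $\delta\sqrt{\log M}\to\infty$, then $m\to\infty$, and the choice $\eta=\rho$ sends the ratio to zero.

**Part 3.** In this part we return to the original units for bias. Let the arms have equal size and let $\mathbf W$ be an intercept. Let $(X_{i1},X_{i2})$ be uniform on the four points $(\pm1,0),(0,\pm1)$, and let $Y_i=X_{i2}+\epsilon_i$ with $\epsilon_i\sim N(0,1/2)$. Since $E(X_{i2}\mid X_{i1})=0$, we have $\rho_{\mathcal S}=\rho=1/\sqrt2$.

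Let $\bar x_0,\bar x_1$ be the arm means of the first covariate, and let $g$ be that covariate centered within arms. Then
$$d_{\{1\}}(\mathbf y)-d_\emptyset(\mathbf y)=-(\bar x_1-\bar x_0)\langle g,\mathbf y\rangle/|g|^2 .$$
If $g=0$, the covariate is dropped and this difference is zero. Given the first covariate, both $\mu$ and $\mathbf Y$ are symmetrically distributed. Each bias is therefore half the expected absolute value of the corresponding difference.

We have $|g|^2\ge n/4$ outside an event of probability $O(\mathrm e^{-cn})$. Whenever $g\ne0$, we have $1/2\le|g|^2\le n$. The vector $\mu$ vanishes wherever $X_{i1}\ne0$, so the conditional variance of $\langle g,\mu\rangle$ is at most $n(\bar x_0^2+\bar x_1^2)/2$. It is also at most $|g|^2$. Thus
$$B_{\rm blind}\le Cn^{-1/2}E(\bar x_0^2+\bar x_1^2)+C\mathrm e^{-cn}=O(n^{-3/2}).$$
The normal errors make the conditional mean of $|\langle g,\mathbf Y\rangle|$ at least $c|g|$. For large $n$, this gives
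$$B_{\rm snoop}\ge cn^{-1/2}E\{|\bar x_1-\bar x_0|\,1(g\ne0)\}\ge c/n.\qquad∎$$

## F Proof of Theorem 4

Here $\delta\to0$, so by Eq (14) it suffices to find the limit of $\Psi_0/\Psi_1$. Put $\Xi=\max_{j>p_0}\xi_j$. By Eq (6), $E|\xi_j|\to0$ for $j\le p_0$. For both choices of $y$, it follows that
$$\Psi(y)=E\max\Big(\max_{j\le p_0}\beta_jx_j,\ |y|\,\Xi\Big)+o(1).\tag{20}$$

Let $G_j$ be column $j$ of $G$. Write $\sqrt N\xi_j=x_jg_jw_j$, where
$$g_j=\langle G_j,Gz_2\rangle/|Gz_2|,\qquad w_j=\sqrt N\,|Gz_2|/|G_j|^2 .$$
The $x_j$ and $g_j$ are independent standard normals. Their products satisfy $P(|x_jg_j|>t)\le\mathrm e^{-t}$, and $\log P(x_jg_j>t)\sim-t$ as $t\to\infty$. Hence $\max_{j>p_0}x_jg_j/\log p\to1$ in $L^2$, and $\max_j|x_jg_j|/\log p$ is bounded in $L^2$.

Since $\log p=o(N)$, chi-square tail bounds give $\max_j|w_j-1|\to0$ in probability. This maximum is bounded in $L^4$ by Lemma 1, so it also tends to zero in $L^2$. By the Cauchy–Schwarz inequality, $\sqrt N\,\Xi/\log p\to1$ in $L^1$.

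If $\tau<\infty$, Eq (20) now gives $\Psi_0\to E\max(Z,\rho\tau)$ and $\Psi_1\to E\max(Z,\tau)>0$. If $\tau=\infty$, it gives $\sqrt N\,\Psi(y)/\log p\to|y|$, so the ratio tends to $\rho$. ∎

## References

Biau, G. (2026). The random analyst. arXiv:2611.21081.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chen, Z. and J. J. Dongarra (2005). Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications* 27, 603–620.

de la Peña, V. H. and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.

Fisher, A. (2020). Treatment effect bias from sample snooping: Blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.

Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 217–288.

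Hu, J. and Y. Yang (2026). Sign hacking with auxiliary variable exploration in the age of big data. arXiv:2607.04078.

King, G. and R. Nielsen (2019). Why propensity scores should not be used for matching. *Political Analysis* 27, 435–454.

Lu, X. and P. Ding (2025). Rerandomization for covariate balance mitigates p-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.

Mutz, D. C., R. Pemantle, and P. Pham (2019). The perils of balance testing in experimental design: Messy analyses of clean data. *The American Statistician* 73, 32–42.

Rubin, D. B. (2001). Using propensity scores to help design observational studies: Application to the tobacco litigation. *Health Services and Outcomes Research Methodology* 2, 169–188.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics* 2, 808–840.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
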